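# A Short Proof of Quadratic Convergence for the Kojima-Shida-Shindoh Algorithm with a Suitable Corrector Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima, Shida and Shindoh stated that their predictor-corrector algorithm for the monotone semidefinite linear complementarity problem converges quadratically under strict complementarity. Lu and Monteiro found an error in the proof and repaired the result by modifying the algorithm. We give a short, self-contained proof of quadratic convergence under strict complementarity, without nondegeneracy, when the corrector uses an exact line search or a closed-form step based on the product of its two direction matrices. If either component of the solution is unique, the steps need no restriction. A counterexample shows that the original statement, which restricts neither the steps nor the solution set, is false. We also prove the global convergence theorem in its original form.

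**Key words** Semidefinite Linear Complementarity Problem, Predictor-Corrector Algorithm, AHO Search Direction, Quadratic Convergence, Error Bound

## 1. Introduction.

The local behavior of an interior-point algorithm for semidefinite programming depends on its search direction. For several common directions, superlinear convergence of Mizuno-Todd-Ye type algorithms [8] was obtained under extra centering conditions on the iterates [2, 7, 10, 11]. Kojima, Shida and Shindoh [3] proposed using the Alizadeh-Haeberly-Overton (AHO) direction [1] in a fixed neighborhood. They proved global convergence (Theorem 2.3 of [3]) and stated quadratic convergence under strict complementarity (Theorem 5.1 of [3]). All item numbers from [3] refer to the August 1996 report.

The proof of the latter theorem has a gap. Lemma 5.7 of [3] asserts that a quantity $\delta_c$, which controls the corrector step, is bounded, but its argument gives only $\delta_c=O(1/\tau)$ as the complementarity parameter $\tau$ tends to zero. Lu and Monteiro [5] pointed out that the proof is in error and established quadratic convergence of a slightly modified algorithm. Theirs is the closest earlier work. As we recall it, their modification replaces a product of two norms by the norm of the product. We did not have the text of [5] at hand, so our lemma-by-lemma comparison is with [3].

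A related line of work studies weighted AHO paths. Their analyticity under strict complementarity was shown in [6, 12], and the recent paper [9] treats them without that condition. We use none of these results.

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices and $\mathcal S_+$ its positive semidefinite cone. We write $X\bullet Y=\operatorname{Tr}X^TY$, and $\|\cdot\|$ for the Frobenius norm of a matrix or a pair of matrices. Let $\mathcal F\subset\mathcal S\times\mathcal S$ be an affine subspace of dimension $n(n+1)/2$, and put $\mathcal F_0=\mathcal F-\mathcal F$. The semidefinite linear complementarity problem (SDLCP) is

$$\text{find }(X,Y)\in\mathcal F\cap(\mathcal S_+\times\mathcal S_+)\text{ with }X\bullet Y=0. \tag{1}$$

We always assume monotonicity:

$$U\bullet V\ge0\quad\text{for every }(U,V)\in\mathcal F_0. \tag{2}$$

Our first purpose is to give a short proof of the corrected local theorem. Under strict complementarity, it gives quadratic convergence for every permitted predictor step, provided that the corrector step is chosen suitably or one component of the solution is unique. The idea is to linearize at the block-diagonal part of the current iterate, which need not be feasible. The kernel of this linearization does not depend on the iterate. The resulting inequality, Lemma 5.3, controls both the distance to the affine hull of the solution set and the corrector direction.

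Our second purpose is to show that some proviso is necessary. **With all the step choices that it permits, Theorem 5.1 of [3] is false**, so we do not prove it in that form.

Section 2 recalls the algorithm. Sections 3 and 4 prove global convergence by condensed versions of the arguments of [3]. Section 5 contains the new local proof, Section 6 treats the nondegenerate case, and Section 7 gives the counterexample.

## 2. The Predictor-Corrector Algorithm.

For pairs $Z=(X,Y)$ and $D=(U,V)$ of symmetric matrices, put

$$X\circ Y=(XY+YX)/2,\qquad G(Z)=X\circ Y,\qquad L_ZD=X\circ V+U\circ Y.$$

Indices on $Z$ and $D$ carry over to their components. The expression $L_ZD$ is bilinear, and

$$G(Z+D)=G(Z)+L_ZD+G(D),\qquad \|L_ZD\|\le\|Z\|\|D\|. \tag{3}$$

Fix $\zeta\ge1/n$. The neighborhoods of [3] are

$$\mathcal N(g,\tau)=\{Z\in\mathcal S_+\times\mathcal S_+:\ G(Z)\succeq(1-g)\tau I,\ \ X\bullet Y/n\le(1+\zeta g)\tau\}.$$

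Fix also $\gamma\in(0,1)$, $\mu^0>0$, $\omega^*\ge1$ and $Z^0=(\sqrt{\mu^0}I,\sqrt{\mu^0}I)$. For $\theta\in[0,1]$, let

$$\mathcal A(\theta)=\{Z\in\mathcal N(\gamma,\theta\mu^0):\ Z-\theta(Z^0-\bar Z)\in\mathcal F\}.$$

Here $\bar Z$ is any point of $\mathcal F$, and the set does not depend on its choice. For $\delta\ge0$, let

$$\psi(\delta)=\min_{0\le\alpha\le1}\{(1-\alpha)\gamma+\alpha^2\delta\}=\begin{cases}\delta&\text{if }2\delta<\gamma,\\ \gamma-\gamma^2/(4\delta)&\text{if }2\delta\ge\gamma.\end{cases} \tag{4}$$

The minimum is attained at $a(\delta)=\min\{1,\gamma/(2\delta)\}$, with $a(0)=1$. The function $\psi$ is increasing and stays below $\gamma$.

**Hypothesis 2.1.** Some solution of (1) satisfies $X\preceq\omega^*X^0$ and $Y\preceq\omega^*Y^0$.

The algorithm monitors this hypothesis through the test

$$\theta(X^0\bullet Y+X\bullet Y^0)\le\sigma X\bullet Y,\qquad\text{where }\sigma=2\omega^*/(1-\gamma)+1. \tag{5}$$

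**Algorithm 2.2.** (The algorithm of [3], in the present notation, with $\tau^k=\theta^k\mu^0$.)

*Step 0:* Fix $\epsilon\ge0$. Set $\theta^0=1$, $\gamma^0=0$ and $k=0$.

*Step 1:* Stop if $(Z^k,\theta^k)$ violates (5).

*Step 2 (Predictor Step):* Solve $L_{Z^k}D_p^k=-G(Z^k)$, $Z^k+D_p^k\in\mathcal F$. Set

$$\delta_p^k=\frac{\|U_p^k\|\|V_p^k\|}{\tau^k},\qquad \hat\alpha_p^k=\frac{2}{\sqrt{1+4\delta_p^k/(\gamma-\gamma^k)}+1}. \tag{6}$$

Let $\check\alpha_p^k$ be the largest number in $[0,1]$ such that $Z^k+\alpha D_p^k\in\mathcal N(\gamma,(1-\alpha)\tau^k)$ for all $\alpha\in[0,\check\alpha_p^k]$. Pick any $\alpha_p^k\in[\hat\alpha_p^k,\check\alpha_p^k]$, and set $Z_c^k=Z^k+\alpha_p^kD_p^k$ and $\theta^{k+1}=(1-\alpha_p^k)\theta^k$.

*Step 3:* Stop if $\theta^{k+1}\le\epsilon$. Otherwise, stop if $(Z_c^k,\theta^{k+1})$ violates (5).

*Step 4 (Corrector Step):* Solve $L_{Z_c^k}D_c^k=\tau^{k+1}I-G(Z_c^k)$, $D_c^k\in\mathcal F_0$. Set

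$$\delta_c^k=\frac{\|U_c^k\|\|V_c^k\|}{\tau^{k+1}},\qquad \hat\alpha_c^k=a(\delta_c^k),\qquad \check\gamma^{k+1}=\psi(\delta_c^k).$$

Let $\hat\gamma^{k+1}$ be the least $g\in[0,1]$ such that $Z_c^k+\alpha D_c^k\in\mathcal N(g,\tau^{k+1})$ for some $\alpha\in[0,1]$. Pick any $\alpha_c^k\in[0,1]$ and $\gamma^{k+1}\in[\hat\gamma^{k+1},\check\gamma^{k+1}]$ for which

$$Z^{k+1}:=Z_c^k+\alpha_c^kD_c^k\in\mathcal N(\gamma^{k+1},\tau^{k+1}).$$

*Step 5:* Increase $k$ by one and return to Step 1.

A *run* is a sequence generated by any permitted choices in Steps 2 and 4. Note that $\hat\alpha_p^k$ is the root in $(0,1]$ of

$$\delta_p^k\alpha^2=(1-\alpha)(\gamma-\gamma^k). \tag{7}$$

**Theorem 2.3.** *(Global Convergence Theorem [3])*

(i) *Every step is well defined. In every run, $\theta^k$ is nonnegative and strictly decreasing, $0\le\gamma^k<\gamma$, $Z^k\in\mathcal A(\theta^k)\cap\mathcal N(\gamma^k,\tau^k)$, and $Z_c^k\in\mathcal A(\theta^{k+1})$.*

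(ii) *If a run stops at Step 1 or Step 3 because (5) fails, then Hypothesis 2.1 is false.*

(iii) *If a run stops with $\theta^{k+1}\le\epsilon$, then $Z_c^k$ is an approximate solution: it lies in $\mathcal S_+\times\mathcal S_+$ and in $\mathcal F+\theta^{k+1}(Z^0-\bar Z)$, and $X_c^k\bullet Y_c^k/n\le(1+\zeta\gamma)\theta^{k+1}\mu^0$.*

(iv) *If $\epsilon>0$, every run is finite.*

## 3. Lemmas.

For $A\succ0$, the map $W\mapsto A\circ W$ on symmetric matrices is self-adjoint. It is also invertible, since $W\bullet(A\circ W)=\operatorname{Tr}WAW>0$ for $W\ne0$. Part (ii) of the first lemma is the estimate in Lemma 3.1 of [3], proved here without Kronecker products.

**Lemma 3.1.** *Let $Z\in\mathcal N(\gamma,\tau)$ with $\tau>0$.*

(i) *We have $X,Y\succ0$, $\ Y\succeq(1-\gamma)\tau X^{-1}$, and $\|G(Z)\|\le n(1+\zeta\gamma)\tau$.*

(ii) *The map $L_Z:\mathcal F_0\to\mathcal S$ is bijective, and*

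$$\|D\|\le\frac{2\|Z\|}{(1-\gamma)\tau}\|L_ZD\|\quad\text{for every }D\in\mathcal F_0.$$

*Proof:* (i) The matrices $X^{1/2}YX^{1/2}$ and $XY$ have the same eigenvalues, which are therefore real. If $XYu=\lambda u$ for a real unit vector $u$, then $\lambda=u^TG(Z)u\ge(1-\gamma)\tau$. Thus $X^{1/2}YX^{1/2}\succeq(1-\gamma)\tau I$, which gives the first two claims. The third follows from $\|G(Z)\|\le\operatorname{Tr}G(Z)=X\bullet Y$.

(ii) Write $U=X\circ W$ with $W\in\mathcal S$. Then

$$\begin{aligned}W\bullet L_ZD&=U\bullet V+(X\circ W)\bullet(Y\circ W)\\&=U\bullet V+\tfrac12\|X^{1/2}WY^{1/2}\|^2+\tfrac12\operatorname{Tr}WG(Z)W\ \ge\ \tfrac12(1-\gamma)\tau\|W\|^2\end{aligned}$$

by (2). Hence $\|U\|\le\|X\|\|W\|\le2\|X\|\|L_ZD\|/((1-\gamma)\tau)$. The same argument bounds $V$, with $Y$ in place of $X$. This proves the inequality, and bijectivity follows because $\dim\mathcal F_0=\dim\mathcal S$. ∎

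To treat both step lengths at once, we use the sublinear function

$$\nu(H)=\max\{-\lambda_{\min}(H),\ \operatorname{Tr}H/(n\zeta)\}.$$

A pair $Z\in\mathcal S_+\times\mathcal S_+$ lies in $\mathcal N(g,\tau)$ exactly when $\nu(G(Z)-\tau I)\le g\tau$. Since $n\zeta\ge1$,

$$0\le\nu(G(D))\le\min\{\|U\|\|V\|,\ \sqrt n\,\|UV\|\}. \tag{8}$$

**Lemma 3.2.** *Let $Z\in\mathcal N(g,\tau)$ with $0\le g\le\gamma$ and $\tau>0$, and let $\nu(G(D))\le\delta\tau$.*

(i) *If $L_ZD=-G(Z)$, then $Z+\alpha D\in\mathcal N(\gamma,(1-\alpha)\tau)$ for every $\alpha\in[0,1]$ with $\delta\alpha^2\le(1-\alpha)(\gamma-g)$.*

(ii) *If $L_ZD=\tau I-G(Z)$, then $Z+a(\delta)D\in\mathcal N(\psi(\delta),\tau)$.*

*Proof:* Put $\tau_\alpha=(1-\alpha)\tau$ in case (i) and $\tau_\alpha=\tau$ in case (ii). By (3),

$$G(Z+\alpha D)-\tau_\alpha I=(1-\alpha)(G(Z)-\tau I)+\alpha^2G(D). \tag{9}$$

The value of $\nu$ on this matrix is at most $((1-\alpha)g+\alpha^2\delta)\tau$. In case (i), this is at most $\gamma\tau_\alpha$ on the stated interval. In case (ii), it is at most $\gamma\tau$ on $[0,a(\delta)]$ and at most $\psi(\delta)\tau$ at $a(\delta)$.

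In both cases, $G(Z+\alpha D)\succ0$ for all $\alpha<1$ in the interval. Neither component of $Z+\alpha D$ is then singular, because a null vector $u$ would give $u^TG(Z+\alpha D)u=0$. By continuity, both components are positive semidefinite on the whole interval. ∎

The last lemma is the usual monotonicity argument for infeasible-interior-point methods (cf. [4, 10]).

**Lemma 3.3.** *Let $Z^*$ solve (1), with $X^*\preceq\omega X^0$ and $Y^*\preceq\omega Y^0$ for some $\omega\ge1$. Then every $Z\in\mathcal A(\theta)$ satisfies*

$$\max\Big\{\theta(X^0\bullet Y+X\bullet Y^0),\ \frac{X^*\bullet Y+X\bullet Y^*}{\omega}\Big\}\le\Big(\frac{2\omega}{1-\gamma}+1\Big)X\bullet Y.$$

*Proof:* Let $\tilde Z=\theta Z^0+(1-\theta)Z^*$. Then $Z-\tilde Z\in\mathcal F_0$, so (2) gives

$$\tilde X\bullet Y+X\bullet\tilde Y\le X\bullet Y+\tilde X\bullet\tilde Y.$$

On the left, $\tilde X\succeq\theta X^0$ and $\tilde X\succeq X^*/\omega$, and likewise for $\tilde Y$. On the right,

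$$\tilde X\bullet\tilde Y\le(\theta^2+2\omega\theta(1-\theta))n\mu^0\le2\omega n\theta\mu^0\le\frac{2\omega}{1-\gamma}X\bullet Y.\qquad∎$$

## 4. Proof of Theorem 2.3.

We prove (i) by induction, starting from $Z^0\in\mathcal A(1)\cap\mathcal N(0,\mu^0)$. Both directions exist and are unique by Lemma 3.1. By (7), (8) and Lemma 3.2, we have $0<\hat\alpha_p^k\le\check\alpha_p^k$, and $(\hat\alpha_c^k,\check\gamma^{k+1})$ is a permitted choice in Step 4. Every permitted choice has $\gamma^{k+1}\le\psi(\delta_c^k)<\gamma$. The affine condition in $\mathcal A(\theta)$ is preserved because

$$D_p^k+\theta^k(Z^0-\bar Z)\in\mathcal F_0\quad\text{and}\quad D_c^k\in\mathcal F_0. \tag{10}$$

This proves (i), and hence (iii). Assertion (ii) follows from Lemma 3.3 with $\omega=\omega^*$.

For (iv), suppose that a run with $\epsilon>0$ is infinite. Then $\theta^k>\epsilon$ for all $k$. The points $Z^k$ and $Z_c^k$ pass the test (5), so they satisfy $\operatorname{Tr}X+\operatorname{Tr}Y\le n\sigma(1+\zeta\gamma)\sqrt{\mu^0}$ and are bounded. Lemma 3.1, applied to the two pairs in (10), shows that $\delta_p^k$ and $\delta_c^k$ are bounded. Thus $\sup_k\gamma^k<\gamma$ by (4), and $\inf_k\hat\alpha_p^k>0$ by (6). This forces $\theta^k\to0$, a contradiction. ∎

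## 5. Local Convergence.

Let $\epsilon=0$ and assume Hypothesis 2.1. By Theorem 2.3, a finite run ends at an exact solution, so only infinite runs need study.

**Theorem 5.1.** *(Local Convergence Theorem) Assume Hypothesis 2.1 and Condition 5.2 below, and consider an infinite run of Algorithm 2.2 with $\epsilon=0$. Then $\theta^{k+1}\le\rho\theta^k$ for some $\rho<1$ and all $k$. Suppose in addition that one of the following holds:*

(a) *$\gamma^{k+1}=\hat\gamma^{k+1}$ for all $k$ (exact line search in the corrector);*

(b) *$\gamma^{k+1}\le\psi(\sqrt n\,\|U_c^kV_c^k\|/\tau^{k+1})$ for all $k$;*

(c) *all solutions of (1) have the same $X$, or all have the same $Y$.*

*Then*

(i) *$\hat\alpha_p^k\to1$ as $k\to\infty$;*

(ii) *$\theta^{k+1}\le\eta(\theta^k)^2$ for some $\eta>0$ and all $k$.*

**Condition 5.2.** *(Strict Complementarity) Some solution $Z^*$ of (1) has $X^*+Y^*\succ0$.*

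**Remark.** Requirement (b) can always be met in closed form. Take $\delta=\nu(G(D_c^k))/\tau^{k+1}$, $\alpha_c^k=a(\delta)$ and $\gamma^{k+1}=\psi(\delta)$. By (8) and Lemma 3.2, this choice is permitted in Step 4 and satisfies (b).

Case (b) also covers the modification mentioned in the introduction, in which $\|UV\|$ replaces $\|U\|\|V\|$ in $\delta_c^k$, or in both $\delta_c^k$ and $\delta_p^k$. That change can only lower $\check\gamma^{k+1}$ and raise $\hat\alpha_p^k$. Every run of the modified algorithm is therefore a run of Algorithm 2.2 satisfying (b).

We turn to the proof. Conjugating all matrices by one orthogonal matrix does not affect the algorithm. Since $X^*Y^*=0$, we may thus assume that

$$X^*=\operatorname{diag}(X_{11}^*,0),\qquad Y^*=\operatorname{diag}(0,Y_{22}^*),\qquad X_{11}^*\succ0,\quad Y_{22}^*\succ0,$$

where one block may be empty. Partition all matrices accordingly, and define the linear spaces

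$$\mathcal T=\{(\operatorname{diag}(A,0),\operatorname{diag}(0,B)):\ A,B\text{ symmetric}\},\qquad \mathcal T_0=\mathcal T\cap\mathcal F_0.$$

The two components of a pair in $\mathcal T$ have product zero. Hence

$$G(P)=0\quad\text{and}\quad L_PP'=0\qquad\text{for all }P,P'\in\mathcal T. \tag{11}$$

**Lemma 5.3.** *Let $\mathcal K\subset\mathcal T$ be a compact set of pairs whose blocks $A$ and $B$ are positive definite. There is a constant $c$ such that*

$$\operatorname{dist}(D,\mathcal T_0)\le c\,\|L_PD\|\quad\text{for all }P\in\mathcal K\text{ and }D\in\mathcal F_0.$$

*Proof:* By (11) and homogeneity, we may take $D$ of norm one and orthogonal to $\mathcal T_0$. By compactness, it then suffices to show that $L_PD\ne0$. The blocks of the equation $L_PD=0$ are

$$A\circ V_{11}=0,\qquad B\circ U_{22}=0,\qquad AV_{12}+U_{12}B=0.$$

They give $V_{11}=0$, $U_{22}=0$ and $V_{12}=-A^{-1}U_{12}B$. By (2),

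$$0\le U\bullet V=2U_{12}\bullet V_{12}=-2\|A^{-1/2}U_{12}B^{1/2}\|^2.$$

So $U_{12}=V_{12}=0$ and $D\in\mathcal T_0$, which is impossible. ∎

In the rest of this section, $O(\cdot)$ denotes a bound in norm whose constant depends only on $\mathcal F$, $Z^*$ and the fixed parameters of Section 2.

**Lemma 5.4.** *Under Condition 5.2, for all $\theta\in(0,1]$, $Z\in\mathcal A(\theta)$ and $D\in\mathcal F_0$,*

(i) $\|D\|=O(\|L_ZD\|/\theta)$;

(ii) $\operatorname{dist}(Z,Z^*+\mathcal T_0)=O(\theta)$;

(iii) $\operatorname{dist}(D,\mathcal T_0)=O(\|L_ZD\|)$.

*Proof:* Lemma 3.3, with $\omega$ large enough for $Z^*$, gives $Z=O(1)$ and $X_{22},Y_{11}=O(\theta)$. Now (i) follows from Lemma 3.1.

Let $P=(\operatorname{diag}(X_{11},0),\operatorname{diag}(0,Y_{22}))$ be the orthogonal projection of $Z$ onto $\mathcal T$. The $2\times2$ principal minors of $X$ and $Y$ are nonnegative, so $X_{12},Y_{12}=O(\sqrt\theta)$. Thus $Z-P=O(\sqrt\theta)$. For a unit vector $u$ supported on the first block, the Cauchy-Schwarz inequality and Lemma 3.1 (i) give

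$$\frac1{u^TXu}\le u^TX^{-1}u\le\frac{u^TYu}{(1-\gamma)\theta\mu^0}=O(1).$$

So $X_{11}$ is uniformly positive definite, and by symmetry so is $Y_{22}$. Hence $P$ lies in a fixed compact set to which Lemma 5.3 applies. We use that lemma twice.

First, expanding $G(Z)$ about $P$ by (3) and (11), we get

$$L_PZ=G(Z)-G(Z-P)=O(\theta).$$

The pair $Z-Z^*-\theta(Z^0-Z^*)$ lies in $\mathcal F_0$, and $L_P$ maps it to $L_PZ-\theta L_PZ^0=O(\theta)$. By Lemma 5.3 it is within $O(\theta)$ of $\mathcal T_0$, which proves (ii).

Second, since $Z^*+\mathcal T_0\subset\mathcal T$, assertion (ii) improves the bound on $Z-P$ to $O(\theta)$. By (3) and (i),

$$\|L_PD\|\le\|L_ZD\|+\|Z-P\|\|D\|=O(\|L_ZD\|).$$

Lemma 5.3 now gives (iii). ∎

*Proof of Theorem 5.1:* For the predictor we use the identity from Lemma 5.7 of [3]. By Lemma 5.4 (ii), we can write $Z^k=Z'+E$ with $Z'\in\mathcal F\cap\mathcal T$ and $E=O(\theta^k)$. Then $D_p^k+E\in\mathcal F_0$. Since $0=G(Z')=G(Z^k)-L_{Z^k}E+G(E)$, we have

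$$L_{Z^k}(D_p^k+E)=G(E)=O((\theta^k)^2).$$

By Lemma 5.4 (i), $D_p^k=O(\theta^k)$. Therefore

$$\delta_p^k=O(\theta^k). \tag{12}$$

The right-hand side of the corrector system is $O(\theta^{k+1})$. By Lemma 5.4 (i) and (iii),

$$D_c^k=T^k+O(\theta^{k+1})\quad\text{with }T^k\in\mathcal T_0,\quad T^k=O(1). \tag{13}$$

In particular, $\delta_c^k=O(1/\theta^{k+1})$, so (4) gives $1/(\gamma-\gamma^k)=O(1/\theta^k)$. By (12) and (6), $\hat\alpha_p^k$ is bounded away from zero. This proves the linear rate, and $\theta^k\to0$.

Next we show that $\sup_k\gamma^k<\gamma$ in each of the three cases.

- In case (b), the components of $T^k$ have product zero, so (13) gives $U_c^kV_c^k=O(\theta^{k+1})$. The argument of $\psi$ in (b) is thus bounded.
- Case (a) implies (b), by (8) and Lemma 3.2 (ii).
- In case (c), suppose that $X$ is unique, the other possibility being symmetric. The pair $Z^*+tT^k$ solves (1) for small $t$, so the first component of $T^k$ vanishes. Then (13) gives $\delta_c^k=O(1)$, and $\gamma^{k+1}\le\psi(\delta_c^k)$.

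Finally, (7) and (12) give

$$\frac{\theta^{k+1}}{\theta^k}\le1-\hat\alpha_p^k\le\frac{\delta_p^k}{\gamma-\gamma^k}=O(\theta^k).$$

This proves (i) and (ii). ∎

## 6. The Nondegenerate Case.

Theorem 6.2 of [3] also follows from (13).

**Condition 6.1.** *(Nondegeneracy) For $Z^*$ as in Condition 5.2, the only $(U,V)\in\mathcal F_0$ with $X^*V+UY^*=0$ is $(0,0)$.*

**Theorem 6.2.** *Assume Hypothesis 2.1 and Conditions 5.2 and 6.1. In every infinite run with $\epsilon=0$, we have $\hat\alpha_c^k=1$ for all large $k$ and $\hat\gamma^{k+1}\to0$. Conclusions (i) and (ii) of Theorem 5.1 also hold.*

*Proof:* Condition 6.1 gives $\mathcal T_0=\{0\}$. By (13), $\delta_c^k=O(\theta^{k+1})\to0$. Hence $a(\delta_c^k)=1$ for large $k$, and $\hat\gamma^{k+1}\le\gamma^{k+1}\le\psi(\delta_c^k)\to0$. In particular $\sup_k\gamma^k<\gamma$, so the last display of Section 5 applies. ∎

## 7. A Counterexample.

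If both components of $T^k$ in (13) stay away from zero, then $\delta_c^k$ has order $1/\theta^{k+1}$. The corrector step $\hat\alpha_c^k$ may then be too short ever to recenter the iterates. We show that this happens in an actual run. The constants are chosen for ease of checking.

**Theorem 7.1.** *Let $m=10^8$, $n=4m$, $\gamma=1/2$, $\mu^0=1$, $\omega^*=5$ and $\epsilon=0$. There are a monotone SDLCP satisfying Hypothesis 2.1 and Condition 5.2, and an infinite run of Algorithm 2.2 with $(\alpha_c^k,\gamma^{k+1})=(\hat\alpha_c^k,\check\gamma^{k+1})$ for all $k$, such that*

$$\hat\alpha_p^k\le\alpha_p^k=10^{-4}\quad\text{for all }k\ge1.$$

*Thus both conclusions of Theorem 5.1 of [3] fail.*

*Proof:* **The problem.** Let

$$\mathcal L=\{(x,y)\in\mathbb R^2\times\mathbb R^2:\ x_1-x_2=4,\ y_1+y_2=0\}.$$

Split the diagonals of $X$ and $Y$ into consecutive vectors $x^{(j)},y^{(j)}\in\mathbb R^2$ for $j=1,\dots,2m$. Let $\mathcal F$ consist of the pairs with $X$ diagonal, $(x^{(j)},y^{(j)})\in\mathcal L$ for $j\le m$, and $(y^{(j)},x^{(j)})\in\mathcal L$ for $j>m$. The off-diagonal entries of $Y$ are free. Then $\dim\mathcal F=n(n+1)/2$, and $U\bullet V=0$ on $\mathcal F_0$. Write

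$$[x,y]=\big(\operatorname{diag}(x,\dots,x,y,\dots,y),\ \operatorname{diag}(y,\dots,y,x,\dots,x)\big),$$

with each vector repeated $m$ times. The solution $[(5,1),(0,0)]$ verifies Hypothesis 2.1 and Condition 5.2.

At a point $[x,y]\in\mathcal A(\theta)$ with $\theta>0$, both directions have the form $[u,v]$. Indeed, this substitution leaves four linear equations in four unknowns, and they are nonsingular by Lemma 3.1. For either direction,

$$\delta=m(\|u\|^2+\|v\|^2)/\theta.$$

At such a point, $x_1-x_2=4(1-\theta)$ and $y_1+y_2=2\theta$. Put $w_i=x_iy_i/\theta$, and call the point *good* if $|w_1-4/5|\le1/30$ and $|w_2-14/15|\le1/30$. At a good point,

$$3/4\le w_i\le29/30,\qquad w_i/x_i=y_i/\theta\le2,\qquad 1/x_i\le8/3.$$

**The corrector at a good point.** Here $u_1=u_2=s$, $v_1+v_2=0$ and $y_is+x_iv_i=\theta(1-w_i)$. Dividing by $\theta x_i$ and summing gives

$$s\sum_i\frac{w_i}{x_i^2}=\sum_i\frac{1-w_i}{x_i}.$$

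Since $w_i/x_i\le2$ and $1-w_i\ge1/30$, we get $s\ge1/60$. Hence

$$\delta_c\ge\frac{m}{1800\,\theta},\qquad \hat\alpha_c=\frac1{4\delta_c}\le\frac{450\,\theta}{m},\qquad \gamma-\check\gamma=\frac1{16\delta_c}. \tag{14}$$

By (9), the step $\hat\alpha_c$ changes each $w_i$ by at most

$$\hat\alpha_c/4+\hat\alpha_c^2\delta_c=\hat\alpha_c/2\le225\cdot10^{-8}\,\theta.$$

**The predictor at a good point.** Put $r_i=u_i/x_i$. The equations are $u_1-u_2=4\theta$, $v_i=-y_i(1+r_i)$ and $y_1r_1+y_2r_2=0$. So $u_1$ and $u_2$ have opposite signs, which gives $|u_i|\le4\theta$ and $|r_i|\le11\theta$. Also $\|u\|^2\ge8\theta^2$. Hence

$$\delta_p\ge8m\theta,\qquad |u_iv_i|/\theta=w_i|r_i(1+r_i)|\le132\,\theta. \tag{15}$$

By (9), a step $\alpha$ changes $w_i$ by $\alpha^2u_iv_i/((1-\alpha)\theta)$. For $\alpha\le10^{-4}$, this is at most $133\cdot10^{-8}\,\theta$ in absolute value.

**The run.** At $Z^0$ the predictor has $u=(2,-2)$ and $v=(-3,1)$. So $\delta_p^0=18m$, and along the step

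$$w=(1,1)-\frac{\alpha^2}{1-\alpha}(6,2).$$

The step $\alpha_p^0=1/6$ is therefore permitted. It leads to $w=(4/5,14/15)$ and $\theta^1=5/6$. From then on, take the steps in the statement of the theorem, so that $\sum_{k\ge1}\theta^k=\frac56\cdot10^4$.

We check by induction that all subsequent points are good and all steps are permitted. The corrector steps are permitted by Section 4. If all earlier points are good, the total change in $w_i$ from $Z_c^0$ to any point of the current step is at most

$$(225+133)\cdot10^{-8}\cdot\tfrac56\cdot10^4<\tfrac1{30}.$$

Along a predictor step we thus have $3/4\le w_i<1$, and $x,y$ stay positive by continuity. This gives $10^{-4}\le\check\alpha_p^k$. By (7), (14) and (15), for $k\ge1$,

$$(\hat\alpha_p^k)^2\le\frac{\gamma-\gamma^k}{\delta_p^k}=\frac1{16\,\delta_c^{k-1}\delta_p^k}\le\frac{225}{16m^2}<10^{-8}.$$

So the predictor step is permitted as well, and each new point is good. ∎

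## 8. Concluding Remarks.

We compare the proof above with that of [3].

- Several ingredients are inherited. Section 3 condenses lemmas of [3, 4]. The preliminary block bounds in the proof of Lemma 5.4 go back to Potra and Sheng [10]. The sign computation in Lemma 5.3 appears in (42) of [3], whose local analysis builds on [11], and Lemma 5.4 (ii) is the estimate (48) of [3].

- The simplification comes from linearizing at the projection $P$. The crude bound $Z-P=O(\sqrt\theta)$ already makes the quadratic remainder $O(\theta)$, so one application of Lemma 5.3 yields the error bound. This replaces the analysis of accumulation points and the two arguments by normalized subsequences in Lemmas 5.4–5.6 of [3].

- The corrector estimate, which is missing from [3], costs only a second application of the same lemma. The proof needs no rescaling of the Newton system, no limit of the iterates and no property of weighted paths.

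The counterexample uses the freedom to choose $\alpha_p^k$ inside $[\hat\alpha_p^k,\check\alpha_p^k]$. We have not determined whether, under strict complementarity alone, the corrector rule $(\hat\alpha_c^k,\check\gamma^{k+1})$ gives quadratic convergence when $\alpha_p^k$ is always taken at one fixed end of that interval.

## References

[1] F. Alizadeh, J.-P. A. Haeberly and M. L. Overton, "Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results," *SIAM Journal on Optimization* **8** (1998) 746–768.

[2] M. Kojima, M. Shida and S. Shindoh, "Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs," *Mathematical Programming* **80** (1998) 129–160.

[3] M. Kojima, M. Shida and S. Shindoh, "A predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem using the Alizadeh-Haeberly-Overton search direction," Research Report B-311, Tokyo Institute of Technology, January 1996, revised August 1996. Journal version: *SIAM Journal on Optimization* **9** (1999) 444–465.

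[4] M. Kojima, S. Shindoh and S. Hara, "Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices," *SIAM Journal on Optimization* **7** (1997) 86–125.

[5] Z. Lu and R. D. C. Monteiro, "A note on the local convergence of a predictor-corrector interior-point algorithm for the semidefinite linear complementarity problem based on the Alizadeh-Haeberly-Overton search direction," *SIAM Journal on Optimization* **15** (2005) 1147–1154.

[6] Z. Lu and R. D. C. Monteiro, "Limiting behavior of the Alizadeh-Haeberly-Overton weighted paths in semidefinite programming," Manuscript, Georgia Institute of Technology, July 2003.

[7] Z.-Q. Luo, J. F. Sturm and S. Zhang, "Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming," *SIAM Journal on Optimization* **8** (1998) 59–81.

[8] S. Mizuno, M. J. Todd and Y. Ye, "On adaptive-step primal-dual interior-point algorithms for linear programming," *Mathematics of Operations Research* **18** (1993) 964–981.

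[9] A. Mohammad-Nezhad, P. Sampourmahani and T. Terlaky, "Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization," arXiv:2611.07080, 2026.

[10] F. A. Potra and R. Sheng, "A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming," *SIAM Journal on Optimization* **8** (1998) 1007–1028.

[11] F. A. Potra and R. Sheng, "Superlinear convergence of interior-point algorithms for semidefinite programming," *Journal of Optimization Theory and Applications* **99** (1998) 103–119.

[12] M. Preiß and J. Stoer, "Analysis of infeasible-interior-point paths arising with semidefinite linear complementarity problems," *Mathematical Programming* **99** (2004) 499–520.
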